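# Support-Tree Preconditioners with Condition Number $O(\sqrt{(\log n)/\lambda})$

Claude

*Autonomous unpublished manuscript*

## Abstract

A support tree for a weighted graph $G$ is a weighted tree whose nodes include the vertices of $G$. It serves as a preconditioner for the Laplacian of $G$ in support-tree conjugate gradient (STCG). Let $G$ be connected, with $n$ vertices, maximum incident weight $\Delta$ and edge expansion $\alpha$. Maggs, Miller, Parekh, Ravi and Woo proved that some support tree has condition number $O((\Delta/\alpha)\log^6 n)$, and that $O((\Delta/\alpha)\log^8 n)$ is attainable in polynomial time for polynomially bounded weights.

We construct a support tree with condition number
$$O\big(\min\{1/\lambda,\ \sqrt{(\log n)/\lambda}\}\big),$$
where $\lambda$ is the spectral gap of the normalized Laplacian. This is always $O((\Delta/\alpha)\sqrt{\log n})$. For fixed accuracy, the iteration bound of STCG thus drops from $O(\log^4 n\cdot\sqrt{\Delta/\alpha})$ to $O(\log^{1/4}n\cdot\sqrt{\Delta/\alpha})$, at the same cost per iteration. The construction is deterministic and takes polynomial time for arbitrary positive rational weights.

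We also prove a matching lower bound. For fixed $\epsilon>0$ and $R$ between an absolute constant and $n^{1-\epsilon}$, the best condition number that can be guaranteed for connected graphs with at most $n$ vertices and $\Delta/\alpha\le R$ is $\Theta(R\min\{R,\sqrt{\log n}\})$.

## 1 Introduction

Many computations solve a sparse system $Ax=b$ repeatedly, with one matrix and many right-hand sides. In that situation it pays to invest in a preconditioner, a matrix that approximates $A$ and whose systems are easy to solve. When $A$ is the Laplacian of a graph, trees are natural candidates, because a system on a tree can be solved exactly with linear work and logarithmic parallel time.

A tree can approximate a graph much better if it may contain additional nodes. Such trees are called support trees. This paper determines how good a single support tree can be, in the worst case, as a function of the size and the expansion of the graph.

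### 1.1 Previous Work

Gremban, Miller and Zagha [6] introduced support trees and STCG, and Gremban [5] analyzed them on meshes. Maggs, Miller, Parekh, Ravi and Woo [20] gave the first analysis for general graphs. They showed that Räcke's decomposition tree [22] has condition number $O((\Delta/\alpha)\log^6 n)$. For the polynomial-time tree of Bienkowski, Korzeniowski and Räcke [2] they obtained $O((\Delta/\alpha)\log^8 n)$.

Better decomposition trees are now known for flows [9] and for cuts [23]. Most recently, Hajiaghayi [7] proved that one tree can approximate all cuts within a factor $O(\log n)$, which is optimal. The generalized Cheeger inequality of Koutis, Miller and Peng [14] converts a cut bound into a spectral bound at a loss of $O(1/\phi)$, where $\phi\ge\alpha/\Delta$ is the conductance. Together with the congestion-dilation lemma [20, Corollary 2.9], these results give condition number $O(h\log n/\phi)$, where $h$ is the height of the tree. Even without the factor $h$, this guarantee is $O(\log n/\phi)$. Our bound is at most $O(\sqrt{\log n}/\phi)$.

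Koutis and Miller [13] studied preconditioners with additional nodes that need not be trees. Miller and Richter [21] proved a nearly linear lower bound on the condition number of spanning trees of the square mesh. Their bound does not apply to support trees.

Solvers that use richer, recursive preconditioners run in nearly linear time [26, 10]. We do not improve their running times. Like the main theorem of [20], our theorems concern the quality of one tree.

### 1.2 Our results

Write $\kappa(G,T)$ for the condition number of $G$ preconditioned by $T$.

**Theorem 1.1.** *Every connected, positively weighted graph $G$ on $n\ge2$ vertices has a support tree $T$ with fewer than $2n$ nodes, whose leaves are the vertices of $G$, such that*
$$\kappa(G,T)=O\left(\min\left\{\frac1\lambda,\sqrt{\frac{\log n}{\lambda}}\right\}\right)\le O\left(\frac\Delta\alpha\,\min\left\{\frac\Delta\alpha,\sqrt{\log n}\right\}\right).$$
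*For rational weights, $T$ can be computed deterministically in time polynomial in the input length.*

**Theorem 1.2.** *There are absolute constants $R_0$ and $\Delta_1$ with the following property. Fix $\epsilon\in(0,1)$, let $n$ be sufficiently large, and let $R_0\le R\le n^{1-\epsilon}$. Then some connected unit-weight graph $G$ has between $n/4$ and $n$ vertices, maximum degree at most $\Delta_1$, and $\Delta/\alpha\le R$, while every support tree $T$ for $G$ satisfies*
$$\kappa(G,T)=\Omega_\epsilon\big(R\min\{R,\sqrt{\log n}\}\big).$$

So the factor $\sqrt{\log n}$ in Theorem 1.1 cannot be reduced, even for graphs of bounded degree. Theorem 1.2 is about the condition number, and we do not claim a lower bound on the number of iterations. We have made no attempt to optimize constants or preprocessing time.

The upper bound does not pass through flows or cut sparsifiers. Its main ingredient, Theorem 3.2, finds disjoint sets of conductance at most $\varphi$ whose indicator vectors capture a constant fraction of every vector with Rayleigh quotient below a constant times $\varphi^2/\log n$. Section 4 applies it with geometrically increasing $\varphi$, once per level of the tree, and the losses form a geometric series.

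The closest relatives of Theorem 3.2 are the higher-order Cheeger inequalities [16, 19], whose sharp form is due to Y. Li [18]. They guarantee many disjoint sets of small conductance. We need in addition that the indicator vectors of the sets correlate with every smooth vector.

## 2 Background

### 2.1 Notation and Preliminary Definitions

Let $G=(V,E)$ have weights $c_{uv}>0$, and let $d(u)$ be the total weight incident to $u$. For disjoint $A,B\subseteq V$, let $\operatorname{cap}(A,B)$ be the weight of the edges between them, and let $\operatorname{out}(A)=\operatorname{cap}(A,V\setminus A)$. Then
$$\Delta=\max_u d(u),\qquad \alpha=\min_{0<|A|\le n/2}\frac{\operatorname{out}(A)}{|A|}.$$
We write $\log$ for the base-2 logarithm. The constants in $O(\cdot)$ are absolute.

Regard weights as conductances and $x\in\mathbb R^V$ as voltages. With $L$ the Laplacian, the *power* dissipated is
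$$\mathcal E_G(x)=x^{\mathsf T}Lx=\sum_{uv\in E}c_{uv}(x_u-x_v)^2.$$
For a measure $\mu$ on $V$, put $\|x\|_\mu^2=\sum_u\mu(u)x_u^2$ and $\operatorname{Var}_\mu(x)=\min_{a\in\mathbb R}\|x-a\mathbf 1\|_\mu^2$. The *spectral gap* $\lambda$ is the largest number with $\lambda\operatorname{Var}_d(x)\le\mathcal E_G(x)$ for all $x$.

### 2.2 Support Trees

A *support tree* for a connected graph $G$ is a positively weighted tree $T$ whose node set contains $V$. Let $\mathcal Q_T(x)$ be the minimum of $\mathcal E_T(y)$ over all voltages $y$ on $T$ that agree with $x$ on $V$. This is the quadratic form of the Schur complement of $T$ onto $V$. With maxima over nonconstant $x$, define
$$\sigma(G/T)=\max_x\frac{\mathcal E_G(x)}{\mathcal Q_T(x)},\qquad \sigma(T/G)=\max_x\frac{\mathcal Q_T(x)}{\mathcal E_G(x)},\qquad \kappa(G,T)=\sigma(G/T)\,\sigma(T/G).$$
These agree with the definitions in [20]. STCG reduces the error in the energy norm by a factor $\varepsilon$ in $O(\sqrt{\kappa(G,T)}\log(2/\varepsilon))$ iterations [5]. If $T$ has $O(n)$ nodes, an iteration takes $O(|E|)$ arithmetic operations and $O(\log n)$ parallel steps.

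### 2.3 Known Inequalities

**Lemma 2.1 (Cheeger's inequality; see [4]).** *Let $H$ be a weighted graph on a set $S$, and let $\mu$ be a positive measure that is at least the incident weight at every vertex. If $\beta>0$ and $\mathcal E_H(x)<\frac{\beta^2}{2}\operatorname{Var}_\mu(x)$, then some nonempty proper threshold set $A$ of $x$ satisfies*
$$\operatorname{cap}(A,S\setminus A)\le\beta\min\{\mu(A),\mu(S\setminus A)\}.$$

Taking $\mu=d$ gives $\lambda\ge\phi^2/2\ge\frac12(\alpha/\Delta)^2$. This accounts for the second inequality in Theorem 1.1.

**Lemma 2.2 (Tropp [27, Corollary 3.3], from Lieb's theorem).** *If $B$ is a fixed symmetric matrix and $Z$ is a bounded random symmetric matrix, then $\mathbb E\operatorname{tr}\exp(B+Z)\le\operatorname{tr}\exp(B+\ln\mathbb Ee^Z)$.*

Section 5 uses two more standard facts.

- A set of $m\ge1$ vertices of a hypercube spans at most $\frac12m\log m$ edges [8].
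- There is a constant $\Delta_0$ such that on every number of vertices there is a unit-weight graph with maximum degree at most $\Delta_0$ and edge expansion at least $1$. We call it an *expander*. One can take a random regular graph of large even degree [3], or a complete graph for small sizes.

## 3 Clusters That Capture Smooth Voltages

Throughout this section, $H$ is a weighted graph on $V$, possibly disconnected, with $n\ge2$ vertices. The symbols $L$, $d$, $\operatorname{cap}$, $\operatorname{out}$ and $\mathcal E$ refer to $H$. Fix a positive measure $\mu\ge d$ and a number $\varphi\in(0,1]$.

We abbreviate $\|x\|_\mu$ to $\|x\|$. For $S\subseteq V$, we write $\|x\|_S$, $\operatorname{Var}_S(x)$ and $\langle x\rangle_S$ for the norm, variance and mean with respect to $\mu$ restricted to $S$. Thus
$$\|x\|_S^2=\operatorname{Var}_S(x)+\mu(S)\langle x\rangle_S^2.$$

**Definition 3.1.** *A set $S$ is* trimmed *if every $A\subseteq S$ satisfies*
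$$\operatorname{cap}(A,V\setminus S)\le\operatorname{cap}(A,S\setminus A)+\varphi\mu(A).$$

Taking $A=S$ shows that a trimmed set has $\operatorname{out}(S)\le\varphi\mu(S)$.

**Theorem 3.2 (Capturing).** *Let $\gamma=2^{-12}$. There is a family $\mathcal S$ of disjoint nonempty trimmed sets such that, for all $x\in\mathbb R^V$,*
$$\sum_{S\in\mathcal S}\mu(S)\langle x\rangle_S^2\ \ge\ \gamma\|x\|^2-O\!\left(\frac{\log n}{\varphi^2}\right)\mathcal E(x).$$

We first find a fractional solution made of overlapping sets. We then round it to disjoint sets in a way that works for all $x$ at once.

### 3.1 Three Tools

The following lemmas are proved in Appendix A. Lemma 3.4 combines trimming by minimum cuts [15, 25] with the recursive splitting argument of [11]. Lemma 3.5 is the matrix Chernoff argument of [27], derandomized in the manner of [28].

**Lemma 3.3 (Subtraction).** *If $U$ is a disjoint union of trimmed sets, then every $C\subseteq V$ satisfies $\operatorname{out}(C\setminus U)\le\operatorname{out}(C)+\varphi\mu(C\cap U)$.*

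**Lemma 3.4 (Splitting).** *Let $W\subseteq V$ and let $b\ge1$ be an integer. There are disjoint nonempty trimmed subsets of $W$, of total measure at least $\frac78\mu(W)-\operatorname{out}(W)/\varphi$, such that each of them, say $S$, is*

- small, *meaning $\mu(S)\le2^{-b}\mu(W)$, or*
- expanding, *meaning $\operatorname{Var}_S(x)\le512\,b^2\varphi^{-2}\,\mathcal E_{H[S]}(x)$ for all $x$.*

**Lemma 3.5 (Online selection).** *Fix $\rho>0$. In each of finitely many rounds $r$, we are offered a number $p_r\in[0,1]$ and quadratic forms with $0\le X_r(x),Y_r(x)\le\rho\|x\|^2$. Offers may depend on earlier answers. We can answer each offer with $\xi_r\in\{0,1\}$ so that, at the end, every $x$ satisfies*
$$\sum_rp_rX_r(x)\le2\sum_r\xi_rX_r(x)+2\rho\ln(3n)\|x\|^2,$$
$$\sum_r\xi_rY_r(x)\le2\sum_rp_rY_r(x)+\rho\ln(3n)\|x\|^2.$$

### 3.2 A Fractional Solution

Set
$$\delta=2^{-14},\qquad\eta=\delta/128,\qquad t=2^{12}\varphi^{-2}\lceil\log(n/\eta)\rceil=O(\varphi^{-2}\log n).$$
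Let $M=\operatorname{diag}(\mu)$ and $h=(M+tL)^{-1}$. The matrix $M+tL$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries. Hence $h$ is symmetric and entrywise nonnegative. Since $(M+tL)\mathbf 1=M\mathbf 1$, we have $\sum_uh(z,u)\mu(u)=1$ for every $z$. By symmetry, $h(z,u)\le1/\mu(z)$.

Applying $1-(1+s)^{-1}\le s$ to the eigenvalues of $tM^{-1/2}LM^{-1/2}$ gives
$$\sum_{z,u}\mu(z)\mu(u)h(z,u)(x_u-x_z)^2=2x^{\mathsf T}(M-MhM)x\le2t\,\mathcal E(x).\tag{3.1}$$

**Smoothing.** For each $u$, define $\tau_u>0$ by $\sum_z\mu(z)\min\{h(z,u),\tau_u\}=\eta$. Put
$$\bar x_u=\frac1\eta\sum_z\mu(z)\min\{h(z,u),\tau_u\}\,x_z.$$
This is a convex combination of the entries of $x$. Jensen's inequality and (3.1) give
$$\bar x_u^2\le\frac{\tau_u}{\eta}\|x\|^2,\qquad\|x-\bar x\|^2\le\frac{2t}\eta\,\mathcal E(x).\tag{3.2}$$

**Candidates.** Let $\ell_z=\eta/(n\mu(z))$. Consider the open intervals between consecutive values among $0$ and all the numbers $h(z,u)$, $\tau_u$ and $\ell_z$. For a vertex $z$ and such an interval $I$ with midpoint $s$, form the set $\{u:h(z,u)>s\}$. If it is nonempty, call it a *candidate* with *center* $z$, *height* $s$ and *weight* $\mu(z)|I|$.

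There are $O(n^3)$ candidates. List them as $C_1,C_2,\dots$ in order of nonincreasing height, with centers $z_i$, heights $s_i$ and weights $w_i$. The *marked part* of $C_i$ is
$$C_i^*=\{u\in C_i:\tau_u<s_i\}.$$
The properties of $h$ give $w_i\le1$ and $s_i\mu(C_i)\le1$.

The candidates with center $z$ that contain $u$ have total weight $\mu(z)h(z,u)$. Those in which $u$ is unmarked have total weight $\mu(z)\min\{h(z,u),\tau_u\}$. Therefore
$$\sum_{i:\,u\in C_i}w_i=1,\qquad\sum_{i:\,u\in C_i\setminus C_i^*}w_i=\eta,\qquad\sum_{i:\,z_i=z}w_i\mu(C_i)=\mu(z),\tag{3.3}$$
and (3.1) becomes
$$\sum_iw_i\|x-x_{z_i}\mathbf 1\|_{C_i}^2\le2t\,\mathcal E(x).\tag{3.4}$$
Since $x_z^2\le2x_u^2+2(x_u-x_z)^2$, any choice of subsets $A_i\subseteq C_i$ satisfies
$$\sum_iw_i\mu(A_i)x_{z_i}^2\le2\sum_iw_i\|x\|_{A_i}^2+4t\,\mathcal E(x).\tag{3.5}$$

Call $i$ *good* if
$$\operatorname{out}(C_i)\le\frac\varphi8\mu(C_i)\qquad\text{and}\qquad\mu(C_i\setminus C_i^*)\le\frac\delta8\mu(C_i).$$

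**Lemma 3.6.** *For all $x$, we have $\sum_{i\text{ good}}w_i\mu(C_i)x_{z_i}^2\ge\frac12\|x\|^2-O(t)\mathcal E(x)$.*

**Proof.** We begin with an averaged form of the PageRank sweep bound of Andersen, Chung and Lang [1]. Fix $z$ and put
$$f=h(z,\cdot),\qquad g=\max\{f,\ell_z\},\qquad\psi=\ln(g/\ell_z).$$
Then $0\le\psi\le\ln(n/\eta)$. The vector $(M+tL)f$ is the unit vector at $z$, so
$$t\,\psi^{\mathsf T}Lf=\psi_z-\psi^{\mathsf T}Mf\le\ln(n/\eta).$$

Edges with $g_u=g_v$ contribute nothing to $\psi^{\mathsf T}Lf$. Orient each other edge so that $g_u>g_v$. Then $g_u=f_u$, $f_u-f_v\ge g_u-g_v$, and $\psi_u-\psi_v\ge(g_u-g_v)/f_u$. Over these edges, $\sum c_{uv}f_u\le\sum_ud(u)f_u\le1$. By Cauchy–Schwarz,
$$\Big(\sum c_{uv}(g_u-g_v)\Big)^2\le\sum c_{uv}\frac{(g_u-g_v)^2}{f_u}\le\psi^{\mathsf T}Lf\le\Big(\frac\varphi{64}\Big)^2.$$
Summing over the level sets of $g$, we get
$$\sum_{i:\,z_i=z,\ s_i>\ell_z}w_i\operatorname{out}(C_i)=\mu(z)\sum c_{uv}(g_u-g_v)\le\frac\varphi{64}\mu(z).\tag{3.6}$$

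By (3.3), the sum of $w_i\mu(C_i)x_{z_i}^2$ over all $i$ is $\|x\|^2$. Every index that is not good belongs to one of three groups.

1. *Indices with $s_i<\ell_{z_i}$.* Their total weight is at most $\sum_z\mu(z)\ell_z=\eta$. By (3.5), they contribute at most $2\eta\|x\|^2+4t\mathcal E(x)$.
2. *Indices with $s_i>\ell_{z_i}$ and $\operatorname{out}(C_i)>\varphi\mu(C_i)/8$.* By (3.6), they contribute at most $\|x\|^2/8$.
3. *Indices with $\mu(C_i\setminus C_i^*)>\delta\mu(C_i)/8$.* Apply (3.5) with $A_i=C_i\setminus C_i^*$, and then (3.3). They contribute at most $\frac8\delta\big(2\eta\|x\|^2+4t\mathcal E(x)\big)=\|x\|^2/8+O(t)\mathcal E(x)$.

The lemma follows because $2\eta+\frac14\le\frac12$. ∎

### 3.3 Rounding

We process the candidates in order and give earlier ones priority, as in the rounding of Kleinberg and Tardos [12]. A whole candidate may be too large for Lemma 3.5, so we split it first. Only $O(\log\log n)$ halvings are needed, which keeps the splitting cheap.

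Let $b$ be the least integer with $2^b\ge2\lceil\log(3n)\rceil/(\delta\eta)$, and let $\rho=2^{-b}/\eta$. Then
$$2\rho\ln(3n)\le\delta,\qquad b^2\varphi^{-2}=O(t).\tag{3.7}$$
Start with $\mathcal S=\emptyset$, and let $U$ denote the union of the sets accepted into $\mathcal S$ so far. For each good $i$ in turn, do the following.

1. If $\mu(C_i\cap U)>\mu(C_i)/8$, call $i$ *blocked*, put $\mathcal L_i=\emptyset$, and move to the next index.
2. Apply Lemma 3.4 to $C_i\setminus U$. For each resulting piece $S$, put $S^*=S\cap C_i^*$. Discard the pieces with $\mu(S\setminus S^*)>\delta\mu(S)$.
3. Let $\mathcal L_i$ consist of the surviving pieces that are small. Accept all other surviving pieces. These are expanding.
4. Offer each $S\in\mathcal L_i$ to the rule of Lemma 3.5, with
$$p=w_i,\qquad X(x)=\|\bar x\|_{S^*}^2,\qquad Y(x)=\operatorname{Var}_{S^*}(\bar x).$$
Accept $S$ if the answer is $1$.

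One run of Lemma 3.5 handles all the offers. They are admissible, since $\tau_u<s_i$ on $S^*$ and so (3.2) gives
$$0\le Y(x)\le X(x)\le\frac{s_i\mu(S)}\eta\|x\|^2\le\frac{2^{-b}s_i\mu(C_i)}\eta\|x\|^2\le\rho\|x\|^2.$$
The accepted sets are disjoint and trimmed. From now on $\mathcal S$ is the final family, and $U^*=\bigcup_{S\in\mathcal S}S^*$.

**Lemma 3.7.** *For all $x$, we have $\|x\|_{U^*}^2\ge21\delta\|x\|^2-O(t)\mathcal E(x)$.*

**Proof.** For good $i$, let
$$A_i=(C_i\cap U^*)\cup\bigcup_{S\in\mathcal L_i}S^*,$$
and let $A_i=\emptyset$ otherwise. We claim that $\mu(A_i)\ge\mu(C_i)/16$ for every good $i$.

Suppose $i$ was blocked. A vertex $u\in C_i^*$ that was in $U$ at that moment lies in an accepted piece of an earlier candidate $C_j$. Since $s_j\ge s_i>\tau_u$, it is marked there too, so $u\in U^*$. Hence $\mu(A_i)\ge(1-\delta)\mu(C_i)/8$.

Suppose $i$ was not blocked. At that moment $\mu(C_i\setminus U)\ge\frac78\mu(C_i)$, and Lemma 3.3 gives $\operatorname{out}(C_i\setminus U)\le\frac\varphi4\mu(C_i)$. The pieces therefore have total measure at least $(\frac{49}{64}-\frac14)\mu(C_i)\ge\frac12\mu(C_i)$. The discarded ones have measure at most $\mu(C_i\setminus C_i^*)/\delta\le\frac18\mu(C_i)$. The marked parts of all surviving pieces lie in $A_i$, so $\mu(A_i)\ge\frac38(1-\delta)\mu(C_i)$. This proves the claim.

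The claim, Lemma 3.6 and (3.5) give the first inequality below. The second follows from (3.2) and (3.3).
$$\tfrac1{64}\|x\|^2\le\sum_iw_i\|x\|_{A_i}^2+O(t)\mathcal E(x)\le2\sum_iw_i\|\bar x\|_{A_i}^2+O(t)\mathcal E(x).$$
By (3.3), the first guarantee of Lemma 3.5, and (3.7),
$$\sum_iw_i\|\bar x\|_{A_i}^2\le\|\bar x\|_{U^*}^2+\sum_{i\text{ good}}\ \sum_{S\in\mathcal L_i}w_i\|\bar x\|_{S^*}^2\le3\|\bar x\|_{U^*}^2+\delta\|x\|^2.$$
Finally, $\|\bar x\|_{U^*}^2\le2\|x\|_{U^*}^2+O(t)\mathcal E(x)$ by (3.2). Combine these bounds and use $\frac16(\frac1{128}-\delta)\ge21\delta$. ∎

**Lemma 3.8.** *For all $x$, we have $\sum_{S\in\mathcal S}\operatorname{Var}_{S^*}(x)\le\delta\|x\|^2+O(t)\mathcal E(x)$.*

**Proof.** The pieces accepted in step 3 are disjoint and expanding, and $\operatorname{Var}_{S^*}\le\operatorname{Var}_S$. By (3.7), they contribute $O(t)\mathcal E(x)$.

Now sum over the pieces accepted in step 4. The members of each $\mathcal L_i$ are disjoint subsets of $C_i$. So the second guarantee of Lemma 3.5 gives
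$$\sum_S\operatorname{Var}_{S^*}(\bar x)\le2\sum_iw_i\|\bar x-x_{z_i}\mathbf 1\|_{C_i}^2+\frac\delta2\|x\|^2\le O(t)\mathcal E(x)+\frac\delta2\|x\|^2,$$
where the last step uses (3.2), (3.3) and (3.4). To finish, apply $\operatorname{Var}_{S^*}(x)\le2\operatorname{Var}_{S^*}(\bar x)+2\|x-\bar x\|_{S^*}^2$ and (3.2). ∎

**Proof of Theorem 3.2.** Subtracting Lemma 3.8 from Lemma 3.7 gives
$$\sum_{S\in\mathcal S}\mu(S^*)\langle x\rangle_{S^*}^2\ge20\delta\|x\|^2-O(t)\mathcal E(x).$$
For $S\in\mathcal S$, we have $\mu(S^*)\langle x\rangle_{S^*}=\mu(S)\langle x\rangle_S-\sum_{u\in S\setminus S^*}\mu(u)x_u$. By Cauchy–Schwarz, the square of the last sum is at most $\delta\mu(S)\|x\|_S^2$. Squaring and dividing by $\mu(S^*)\ge\mu(S)/2$ yields
$$\mu(S^*)\langle x\rangle_{S^*}^2\le4\mu(S)\langle x\rangle_S^2+4\delta\|x\|_S^2.$$
Hence $\sum_S\mu(S)\langle x\rangle_S^2\ge4\delta\|x\|^2-O(t)\mathcal E(x)$, and $4\delta=\gamma$. ∎

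## 4 Building and Analyzing the Tree

We return to the connected graph $G$, with incident weights $d$. The tree depends on a parameter $\theta\in(0,1]$, and the analysis has the following outline.
$$\kappa(G,T)=\prod\begin{cases}\sigma(G/T)=O(1)&\text{Section 4.2}\\[3pt]\sigma(T/G)=O\!\left(\dfrac\theta\lambda+\dfrac{\log n}\theta\right)&\text{Sections 4.3 and 4.4}\end{cases}$$

### 4.1 The Decomposition Tree

Put $q=1+\gamma/4$, $\zeta=\gamma/28$ and $\theta_j=q^j\theta$. Let $J\ge0$ be the least integer with $\theta_J\ge1$.

We construct successively finer partitions $P_0,\dots,P_J$ of $V$, together with measures $\mu_j\ge\theta_jd$. Let $G_j$ be the graph on $V$ formed by the edges of $G$ that lie inside a part of $P_j$. Begin with $P_0=\{V\}$ and $\mu_0=\theta d$. For $j=0,\dots,J-1$, do the following.

1. Apply Theorem 3.2 to $G_j$, with measure $\mu_j/\theta_j$ and $\varphi=\zeta\theta_j$. Call the resulting family $\mathcal S_j$ and its union $U_j$.
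2. Let $P_{j+1}$ be the common refinement of $P_j$ and $\mathcal S_j\cup\{V\setminus U_j\}$, omitting empty parts.
3. Let $\nu_j(u)$ be the weight of the edges at $u$ that belong to $G_j$ but not to $G_{j+1}$. Put $\mu_{j+1}=q(\mu_j+\nu_j)$.

Unrolling the recurrence gives
$$\mu_j=\theta_jd+\sum_{i<j}q^{j-i}\nu_i.\tag{4.1}$$
Weighting vertices by previously cut edges goes back to Räcke [22]. Common refinements of successive partitions are also used by Li, Rao and Wang [17].

**Definition 4.1.** *The tree $T$ has a node $(j,A)$ for each $0\le j\le J$ and $A\in P_j$. For $j\ge1$, an edge of weight $\mu_j(A)$ joins $(j,A)$ to the node at level $j-1$ whose part contains $A$. Each $u\in V$ is a leaf, joined by an edge of weight $d(u)$ to the node at level $J$ whose part contains $u$.*

Given voltages $y$ on $T$, let $e_j(u)$ be the voltage of the level-$j$ ancestor of $u$ minus that of its level-$(j-1)$ ancestor. Let $e_*(u)$ be the voltage of $u$ minus that of its parent. Then
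$$\mathcal E_T(y)=\|e_*\|_d^2+\sum_{j=1}^J\|e_j\|_{\mu_j}^2.\tag{4.2}$$

### 4.2 Bounding $\sigma(G/T)$

The geometric factors in (4.1) remove the usual dependence on the height of the tree.

Let $y$ be any extension of $x$. For an edge $uv$, let $i$ be the largest index for which $uv$ belongs to $G_i$. Then $u$ and $v$ have the same ancestor at level $i$. Apply Cauchy–Schwarz along their tree path, noting that $2(1+\sum_{r\ge1}q^{-r})=2q/(q-1)$:
$$(x_u-x_v)^2\le\frac{2q}{q-1}\sum_{w\in\{u,v\}}\Big(e_*(w)^2+\sum_{j>i}q^{j-i}e_j(w)^2\Big).$$
Multiply by $c_{uv}$ and sum over the edges. Apart from the leading constant, $e_*(w)^2$ receives the coefficient $d(w)$, and $e_j(w)^2$ receives $\sum_{i<j}q^{j-i}\nu_i(w)\le\mu_j(w)$. Comparing with (4.2), we obtain
$$\sigma(G/T)\le\frac{2q}{q-1}=O(1).\tag{4.3}$$

### 4.3 Progress at One Level

Let $\Pi_jx$ equal the $\mu_j$-mean of $x$ on each $S\in\mathcal S_j$, and $0$ outside $U_j$. Then $\Pi_j$ is an orthogonal projection for $\|\cdot\|_{\mu_j}$, and $\Pi_jx$ is constant on each part of $P_{j+1}$.

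**Lemma 4.2.** *For $j<J$ and all $x$, we have $\|\Pi_jx\|_{\mu_{j+1}}^2\le2\|x\|_{\mu_j}^2$ and*
$$\|x-\Pi_jx\|_{\mu_{j+1}}^2\le\Big(1-\frac\gamma4\Big)\|x\|_{\mu_j}^2+O\Big(\frac{\log n}{\theta_j}\Big)\mathcal E_{G_j}(x).$$

**Proof.** Write $\varphi=\zeta\theta_j\le1$ and $\mathcal E=\mathcal E_{G_j}(x)$, and measure capacities in $G_j$. For $A\subseteq S\in\mathcal S_j$, Definition 3.1 reads
$$\nu_j(A)\le\operatorname{cap}(A,S\setminus A)+\zeta\mu_j(A).\tag{4.4}$$
The case $A=S$ gives
$$\|\Pi_jx\|_{\nu_j}^2\le\zeta\|\Pi_jx\|_{\mu_j}^2\le\zeta\|x\|_{\mu_j}^2.\tag{4.5}$$
Since $q(1+\zeta)\le2$, the first assertion follows.

Next, apply (4.4) to $A=\{u\in S:x_u^2>s\}$, integrate over $s>0$, and sum over $S$:
$$\sum_{u\in U_j}\nu_j(u)x_u^2\le\sum_{uv\in E(G_j)}c_{uv}|x_u^2-x_v^2|+\zeta\|x\|_{\mu_j}^2\le\frac{\mathcal E}{2\varphi}+2\zeta\|x\|_{\mu_j}^2.$$
The last step uses $|x_u^2-x_v^2|\le(x_u-x_v)^2/(2\varphi)+\varphi(x_u^2+x_v^2)$ and $\varphi d\le\zeta\mu_j$.

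An edge counted by $\nu_j(v)$ for $v\notin U_j$ has its other end $u$ in $U_j$, and $x_v^2\le2x_u^2+2(x_u-x_v)^2$. Hence
$$\|x\|_{\nu_j}^2\le3\sum_{u\in U_j}\nu_j(u)x_u^2+2\mathcal E\le6\zeta\|x\|_{\mu_j}^2+\frac{4\mathcal E}\varphi.$$
Together with (4.5), this gives
$$\|x-\Pi_jx\|_{\nu_j}^2\le14\zeta\|x\|_{\mu_j}^2+\frac{8\mathcal E}\varphi=\frac\gamma2\|x\|_{\mu_j}^2+O\Big(\frac1{\theta_j}\Big)\mathcal E.$$
Theorem 3.2, multiplied by $\theta_j$, gives
$$\|x-\Pi_jx\|_{\mu_j}^2\le(1-\gamma)\|x\|_{\mu_j}^2+O\Big(\frac{\log n}{\theta_j}\Big)\mathcal E.$$
Add the last two bounds, multiply by $q$, and use $q(1-\gamma/2)\le1-\gamma/4$. ∎

### 4.4 Bounding $\sigma(T/G)$

Following Maggs et al. [20], we bound $\mathcal Q_T(x)$ by exhibiting voltages for the internal nodes.

Let $f_0$ be $x$ minus its $d$-weighted mean, and let $f_{j+1}=f_j-\Pi_jf_j$. By induction, $x-f_j$ is constant on each $A\in P_j$. Give the node $(j,A)$ this constant as its voltage. Then $e_{j+1}=\Pi_jf_j$ and $e_*=f_J$.

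Put $F_j=\|f_j\|_{\mu_j}^2$. By (4.2), Lemma 4.2 and $\mu_J\ge d$,
$$\mathcal Q_T(x)\le2\sum_{j=0}^JF_j.$$
Every edge of $G_j$ lies inside a part of $P_j$, so $\mathcal E_{G_j}(f_j)=\mathcal E_{G_j}(x)\le\mathcal E_G(x)$. Lemma 4.2 therefore gives
$$F_{j+1}\le\Big(1-\frac\gamma4\Big)F_j+O\Big(\frac{\log n}{q^j\theta}\Big)\mathcal E_G(x).$$
Summing over $j<J$ and rearranging, we get
$$\frac\gamma4\sum_{j=0}^JF_j\le F_0+O\Big(\frac{\log n}\theta\Big)\mathcal E_G(x).$$
Since $F_0=\theta\operatorname{Var}_d(x)\le(\theta/\lambda)\mathcal E_G(x)$, we conclude that
$$\sigma(T/G)=O\Big(\frac\theta\lambda+\frac{\log n}\theta\Big).\tag{4.6}$$

### 4.5 Our Bound on $\kappa(G,T)$

**Proof of Theorem 1.1.** If $\lambda\log n<1$, take $\theta\le1$ within a constant factor of $\sqrt{\lambda\log n}$. Then (4.3) and (4.6) give $\kappa(G,T)=O(\sqrt{(\log n)/\lambda})$.

Otherwise take $\theta=1$. Now $J=0$, the tree is a star, and $\mathcal Q_T=\operatorname{Var}_d\le\mathcal E_G/\lambda$. So $\kappa(G,T)=O(1/\lambda)$. In each case we have obtained the smaller of the two bounds.

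To reduce the size of $T$, repeatedly delete added nodes of degree one, and remove added nodes of degree two by combining their edges in series. Neither operation changes $\mathcal Q_T$, and fewer than $2n$ nodes remain. Appendix B treats the running time. ∎

For example, the $\sqrt n\times\sqrt n$ unit-weight mesh has $\lambda=\Theta(1/n)$. Theorem 1.1 gives $\kappa=O(\sqrt{n\log n})$, where the polynomial-time bound of [20] is $O(\sqrt n\log^8n)$.

## 5 A Matching Lower Bound

The hard graphs have two ingredients. A subdivided hypercube forces every tree to be a poor preconditioner. Long paths to a central hub then raise the expansion while keeping the coordinate functions of the hypercube smooth.

### 5.1 The Graphs

Fix integers $s\ge16$ and $k,p\ge1$. Put $D=s^2$ and $N=2^D$. The unit-weight graph $G(s,k,p)$ has the following parts.

- For each $a\in\{0,1\}^D$ there is a *cloud* $K_a$, an expander on $Dp$ vertices.
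- For each hypercube edge $aa'$, there are $p$ paths of $k$ edges from $K_a$ to $K_{a'}$, called *links*. Every cloud vertex is an end of exactly one link.
- There is one *hub*, an expander on $Nsp$ vertices.
- In each cloud, $sp$ distinct vertices each start a path of $sk$ edges to the hub, called a *tail*. Every hub vertex is an end of exactly one tail.

The interior vertices of all these paths are new. The links are pairwise vertex-disjoint, and so are the tails. Every vertex lies on a link or a tail.

The maximum degree is at most $\Delta_0+2$. The number of vertices is $NDp(k+1)/2+NDpk$, which lies between $NDpk$ and $2NDpk$.

### 5.2 Bounding the Expansion

**Lemma 5.1.** *The graph $G(s,k,p)$ has $\alpha\ge1/(6sk)$.*

**Proof.** Color the vertices by membership in a set $A$, and let $e=\operatorname{out}(A)$. Choose a majority color in each cloud and in the hub, and call their vertices of the other color *deviant*. By expansion, the number of deviant vertices is at most the number of cut edges inside the clouds and the hub.

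Call a link or tail *spoiled* if it has a cut edge or a deviant end. At most $e$ links and at most $e$ tails are spoiled, and each has at most $2sk$ vertices.

If the majority color of a cloud differs from that of the hub, then all its $sp$ tails are spoiled. So there are at most $e/(sp)$ such clouds. They meet at most $se$ links, each with at most $2k$ vertices.

Any vertex that lacks the hub's majority color lies on a spoiled path or on one of these links. Hence
$$\min\{|A|,|V\setminus A|\}\le4ske+2ske=6sk\operatorname{out}(A).\qquad∎$$

### 5.3 Bounding $\kappa(G,T)$ from Below

**Lemma 5.2.** *Every support tree $T$ for $G=G(s,k,p)$ has $\kappa(G,T)\ge s^2k/3072$.*

**Proof.** Write $\kappa=\kappa(G,T)$, and scale $T$ so that $\mathcal E_G\le\mathcal Q_T\le\kappa\mathcal E_G$.

*Smooth voltages.* Define $F:V\to\mathbb R^D$ to be $a$ on $K_a$, zero on the hub, and linear along links and tails. The total power of its $D$ coordinates is at most
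$$\frac{NDp}2\cdot\frac1k+Nsp\cdot\frac D{sk}=\frac{3NDp}{2k}.$$
Extend each coordinate to $T$ with minimum power. Writing $c^T$ for the tree weights, we have
$$\sum_{vw\in E(T)}c^T_{vw}\|F(v)-F(w)\|_2^2\le\kappa\,\frac{3NDp}{2k}.\tag{5.1}$$

*A separator.* Root $T$. While possible, choose a deepest node whose remaining subtree contains more than $\sqrt N\,Dp$ cloud vertices, put it in a set $Z$, and remove that subtree. Then $1\le|Z|\le\sqrt N$, and each component of $T-Z$ contains at most $\sqrt N\,Dp$ cloud vertices.

*Rough voltages.* We multiply a distance function by random signs, a device from Rao's embedding [24]. For each node $v$ of $T$, let
$$g(v)=\min\{s/16,\ \operatorname{dist}(F(v),F(Z))\},$$
with Euclidean distance. Give each component of $T-Z$ an independent uniform sign. Let $y(v)$ be $g(v)$ times the sign of its component, and let $y=0$ on $Z$.

A tree edge $vw$ either lies inside a component or has an end in $Z$. In both cases
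$$|y(v)-y(w)|=|g(v)-g(w)|\le\|F(v)-F(w)\|_2.$$
By (5.1), every choice of signs satisfies
$$\mathcal E_G(y|_V)\le\mathcal Q_T(y|_V)\le\mathcal E_T(y)\le\kappa\,\frac{3NDp}{2k}.\tag{5.2}$$

*Far clouds.* Call $a\in\{0,1\}^D$ and its cloud *near* if $\operatorname{dist}(a,F(Z))<s/8$, and *far* otherwise. Two hypercube points within $s/8$ of the same point differ in at most $D/16$ coordinates. A Hamming ball of that radius has at most $N^{0.34}$ points, since the binary entropy of $1/16$ is below $0.34$. So at most $N^{0.84}\le N/16$ points are near.

On a far cloud and on its links we have $g=s/16$, because $s/8-1\ge s/16$. In particular, none of those vertices is in $Z$.

Consider the edges of $G$ that lie in a far cloud or on a link between far clouds. Call such an edge *broken* if its ends lie in different components of $T-Z$. Let $B$ be the number of broken edges. Each contributes $2(s/16)^2$ to the expected power, so
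$$\mathbb E\,\mathcal E_G(y|_V)\ge BD/128.\tag{5.3}$$

*Counting broken edges.* The *home* of a far cloud is the component of $T-Z$ containing more than half of it, if there is one. A vertex of a far cloud is *stray* unless it lies in that cloud's home. Apply the expansion of a cloud to its intersection with each component other than its home. This shows that the number of stray vertices is at most twice the number of broken edges inside clouds.

A component is the home of at most $2\sqrt N$ clouds. By the hypercube inequality of Section 2.3, the number of hypercube edges joining clouds with a common home is at most
$$\frac N2\log(2\sqrt N)=\frac{ND}4+\frac N2\le\frac{5ND}{16}.$$
At most $ND/16$ hypercube edges have a near end. Of the $ND/2$ hypercube edges, at least $ND/8$ therefore join far clouds that do not share a home.

Each of the $p$ links for such an edge has a stray end or contains a broken edge. The links are disjoint, so $2B\ge NDp/8$. Now (5.2) and (5.3) give
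$$\frac{ND^2p}{2048}\le\kappa\,\frac{3NDp}{2k},$$
that is, $\kappa\ge Dk/3072$. ∎

**Proof of Theorem 1.2.** Let $\Delta_1=\Delta_0+2$, $\Lambda=6\Delta_1$ and $R_0=16\Lambda$. Choose
$$s=\Big\lfloor\min\Big\{\frac R\Lambda,\sqrt{\tfrac\epsilon2\log n}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac R{\Lambda s}\Big\rfloor,\qquad p=\Big\lfloor\frac n{2NDk}\Big\rfloor.$$
For large $n$ we have $s\ge16$ and $k\ge1$. Also $2NDk\le2n^{1-\epsilon/2}\log n\le n$, so $p\ge1$ and $G(s,k,p)$ has between $n/4$ and $n$ vertices.

Lemma 5.1 gives $\Delta/\alpha\le\Lambda sk\le R$. Since $k\ge R/(2\Lambda s)$, Lemma 5.2 gives
$$\kappa(G,T)\ge\frac{sR}{6144\Lambda}=\Omega_\epsilon\big(R\min\{R,\sqrt{\log n}\}\big).\qquad∎$$

These graphs have $1/\lambda\le2R^2$, so both forms of the bound in Theorem 1.1 are tight on them.

## A Proofs of the Three Tools

**Proof of Lemma 3.3.** Let $U$ be the disjoint union of trimmed sets $S_i$, and put $A=C\cap U$. Then
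$$\operatorname{cap}(A,C\setminus U)\le\sum_i\operatorname{cap}(A\cap S_i,V\setminus S_i)\le\sum_i\operatorname{cap}(A\cap S_i,S_i\setminus C)+\varphi\mu(A).$$
The last sum is at most $\operatorname{cap}(A,V\setminus C)$. Adding $\operatorname{cap}(C\setminus U,V\setminus C)$ to both sides gives $\operatorname{out}(C\setminus U)\le\operatorname{out}(C)+\varphi\mu(A)$. ∎

**Proof of Lemma 3.4.** Put $\beta=\varphi/(16b)$ and $\Psi(S)=\operatorname{out}(S)-\varphi\mu(S)$. For $A\subseteq S$,
$$\Psi(S\setminus A)-\Psi(S)=\operatorname{cap}(A,S\setminus A)+\varphi\mu(A)-\operatorname{cap}(A,V\setminus S).$$
So $S$ is trimmed exactly when no subset has a smaller value of $\Psi$.

Start with the family $\{W\}$. Apply the following operations as long as possible, dropping empty sets.

- If a member is not trimmed, replace it by a subset with a smaller value of $\Psi$.
- If a member $S$ is neither small nor expanding, split it along the cut supplied by Lemma 2.1 for $H[S]$. The lemma applies because $2/\beta^2=512b^2\varphi^{-2}$.

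Each kind of operation occurs at most $n$ times. At the end, every member is trimmed and is small or expanding.

A split raises $\sum_S\Psi(S)$ by at most $2\beta$ times the measure of its lighter side. A vertex is on the lighter side at most $b$ times, because after that its set is small. The total increase is thus at most $2\beta b\mu(W)=\varphi\mu(W)/8$. The final family therefore satisfies
$$-\varphi\sum_S\mu(S)\le\sum_S\Psi(S)\le\operatorname{out}(W)-\tfrac78\varphi\mu(W).\qquad∎$$

**Proof of Lemma 3.5.** Divide the forms by $\rho$ and write them in an orthonormal basis for $\|\cdot\|$. They become symmetric matrices with eigenvalues in $[0,1]$. With sums over the rounds played so far, let
$$\Phi=\operatorname{tr}\exp\Big(\sum_r(p_r/2-\xi_r)X_r\Big)+\operatorname{tr}\exp\Big(\sum_r(\xi_r-2p_r)Y_r\Big).$$
Initially $\Phi=2n$.

Suppose the next answer $\xi$ were $1$ with probability $p$. For $s\in[0,1]$ we have $1-e^{-s}\ge s/2$ and $e^s-1\le2s$. Hence $\mathbb Ee^{-\xi s}\le e^{-ps/2}$ and $\mathbb Ee^{\xi s}\le e^{2ps}$. Applied to eigenvalues, these give
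$$\ln\mathbb Ee^{(p/2-\xi)X}\preceq0,\qquad\ln\mathbb Ee^{(\xi-2p)Y}\preceq0.$$
By Lemma 2.2 and the monotonicity of the trace exponential, $\Phi$ does not increase in expectation. So one of the two answers does not increase it, and we give that answer.

At the end $\Phi\le2n\le3n$. Both exponents therefore have largest eigenvalue at most $\ln(3n)$, which gives the two assertions. ∎

## B Running Time

Suppose the weights are rational and given in binary.

**Parameters.** Since $\lambda\ge\frac12(\alpha/\Delta)^2$, the quantity $\log(2/\lambda)$ is polynomial in the input length. We find $\lambda$ within a factor of two by testing whether $\mathcal E_G-2^{-r}\operatorname{Var}_d$ is positive semidefinite for successive $r$. Using this estimate in Section 4.5, with $\theta$ a power of two, changes only the constants.

The number of levels $J$ is then polynomial, and by (4.1) every $\mu_j$ has polynomial bit length. The same holds for the matrix $h$, the numbers $\tau_u$, and the candidate weights. They are obtained by matrix inversion, by solving piecewise linear equations, and by sorting.

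**Splitting.** Minimizing $\Psi$ over the subsets of $S$ is a minimum cut problem. Contract $V\setminus S$ to a sink, and join a source to each $u\in S$ with capacity $\varphi\mu(u)$.

Deciding whether $S$ is expanding is a positive semidefiniteness test on a rational matrix. If the test fails, symmetric Gaussian elimination returns a violating vector. Sweeping this vector finds the cut of Lemma 2.1.

**Selection.** Each application of Theorem 3.2 makes at most $K=O(n^4)$ offers. In each round, evaluate $\Phi$ for both answers to additive accuracy $1/(2K)$ and take the answer with the smaller estimate. The final potential is at most $2n+1\le3n$, which is all that Lemma 3.5 requires.

The exponents have norm at most $2K$. Conjugating by $M^{1/2}$ turns them into rational matrices of polynomial bit length and preserves traces. So $O(K)$ terms of the Taylor series give the required accuracy in polynomial time.

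The whole construction therefore runs in deterministic polynomial time.
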